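# The Memory Cost of a Flat Decision Boundary in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a learner needs to compete with the simplest nearest neighbour policies: those with two prototypes, whose decision boundary in $\mathbb R^d$ is a hyperplane. For two actions with classification losses, adversarial labels and well-spread contexts, we show that the minimax regret over $T$ trials with $M$ bits of memory is, up to logarithmic factors,

$$\sqrt T+T^{\frac d{d+1}}M^{-\frac{d^2+1}{2d(d+1)}}.$$

The lower bound is unconditional and holds even for i.i.d. data. The result also determines the memory–sample trade-off for agnostically learning halfspaces under the uniform distribution in every fixed dimension. For arbitrary losses and bandit feedback we obtain regret $\tilde{\mathcal O}(T^{d/(d+1)})$ with polylogarithmic memory. This exponent, which is that of the nearest neighbour bandit algorithms, is therefore optimal for subpolynomial memory. In general metric spaces the trade-off becomes $T/\sqrt M$.

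## 1 Introduction

We study adversarial contextual bandits in which the comparator policy has a flat decision boundary. Pasteris, Dwyer, Hicks & Mavroudis (henceforth PDHM) use this case, in their Section 4.4, to illustrate their hierarchical nearest neighbour algorithm HNN. With contexts spread uniformly over a ball in $\mathbb R^d$, HNN has regret $\tilde{\mathcal O}(T^{d/(d+1)})$, as does the algorithm NN of Pasteris et al. (2023). Both store polynomially many contexts.

This looks wasteful in two ways. A hyperplane has only $d$ parameters, so regret $\tilde{\mathcal O}(\sqrt T)$ is possible. For the same reason one might hope to store very little. In this paper we show that either waste can be removed, but not both. For classification losses we find the whole trade-off, up to logarithmic factors:

| Space | Minimax regret with $M$ bits | Bits needed for regret $\sqrt T$ |
|---|---|---|
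| $\mathbb R^2$ | $\sqrt T+T^{2/3}M^{-5/12}$ | $T^{2/5}$ |
| $\mathbb R^d$ | $\sqrt T+T^{d/(d+1)}M^{-(d^2+1)/(2d(d+1))}$ | $T^{d(d-1)/(d^2+1)}$ |
| General metric | $\sqrt T+TM^{-1/2}$ | $T$ |

So as the dimension grows, a learner with optimal regret needs nearly enough memory to store its whole history, although its comparator takes only $\mathcal O(\ln T)$ bits to describe.

Our main technical contribution is a method for memory lower bounds that loses nothing in the exponent (Theorem 5.2). We follow the likelihood ratio of the learner's state and truncate it on every dyadic time interval. We then show that the mass lost on an interval is at most proportional to its length. The unusual exponent of $M$ comes from balancing two estimates for the Radon transform.

### 1.1 Additional Related Work

Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. Garg et al. (2018) extended this to extractor matrices, and Garg et al. (2021) to noisy labels. The last of these is the closest work to our lower bound. From this line we take the ideas of discarding hypotheses that become too likely and of a union bound over memory states. These theorems lose a constant factor in the exponent of the sample size, and in fixed dimension that exponent is the whole question. Sharp trade-offs are known from communication arguments when a single example is too long to store (Dagan & Shamir, 2018; Srinivas et al., 2022). Our learner can store polynomially many examples.

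Peng & Rubinstein (2023) obtained regret $\tilde{\mathcal O}(\sqrt{nT/M})$ for $n$ unstructured experts, and asked about structured classes and succinct losses. Applied to a net of halfspaces, their theorem gives $\tilde{\mathcal O}(T^{(d+1)/(d+2)})$ with polylogarithmic memory. Our tournament uses their idea of a pool in which a new member is unlikely to influence the others. Non-contextual adversarial bandits with small memory are studied by Braverman et al. (2026), Brukhim et al. (2026) and Xing et al. (2026).

We borrow several other tools. Hiding a direction behind vanishing moments is standard in statistical query lower bounds (Diakonikolas et al., 2017), and our hard instances are essentially ridgelets (Candès, 1999). Lemma B.4 gives a one-sided martingale analogue of restricted isometry bounds (Rudelson & Vershynin, 2008). It is proved by enumerating update times, as in Ben-David et al. (2009). Our algorithms use the Prod update (Cesa-Bianchi et al., 2007) and stack weak learners as in online boosting (Beygelzimer et al., 2015).

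### 1.2 Notation

Let $[n]:=\{1,\dots,n\}$, let $[\![P]\!]$ be the indicator of $P$, and let $\operatorname{sgn}(0):=1$. The dimension $d\ge2$ is a constant, and $T$ exceeds a sufficiently large constant. We define

$$L:=\lceil\log_2T\rceil+2,\qquad \omega:=\frac{d^2+1}{2d(d+1)}.$$

Asymptotic notation with a tilde hides a constant power of $L$. Appendix A lists the main symbols.

## 2 Problem Description

The game is played by *Nature* and *Learner* over $T$ trials, with $K\le T$ actions. Nature fixes contexts $x_t$ and losses $\ell_{t,a}\in[0,1]$ in advance. On trial $t$:

1. Learner sees $x_t$.
2. Learner chooses an action $a_t$.
3. Learner sees $\ell_{t,a_t}$.

The *regret* with respect to a policy $\pi$ is

$$R(\pi):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,\pi(x_t)}].$$

Learner *uses $M$ bits* if it carries only a state in $\{0,1\}^M$ from one trial to the next. It knows $t$, may randomise, and may compute freely within a trial. Our lower bounds hold even if its past random bits are stored for free.

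The losses are *classification losses* if the actions are $\pm1$ and $\ell_{t,a}=[\![a\ne y_t]\!]$ for a *label* $y_t$. The feedback then reveals the label. This is the setting of the second experiment of PDHM.

Except in Section 5, contexts lie in the ball $\mathcal X\subset\mathbb R^d$ with centre $0$ and radius $1/2$. Let $\mathcal F$ be the set of functions $\xi(x)=\langle u,x\rangle-c$ with $\|u\|=1$ and $|c|\le1$, under the supremum distance on $\mathcal X$. A policy is *flat* if, for some $\xi\in\mathcal F$, it depends only on $\operatorname{sgn}\xi(x)$.

A context sequence is *diffuse* if, for every time interval $I$ and every slab of width $w$, at most $L^2(w|I|+1)$ trials of $I$ have their context in the slab. Contexts drawn i.i.d. from a bounded density are diffuse with probability at least $1-1/T$. This follows from Chernoff's bound and a union bound over the intervals and $T^{\mathcal O(1)}$ rounded slabs.

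## 3 The Algorithms

We give two algorithms: PATCH for classification losses and SLAB for arbitrary losses. Each is a stack of layers, in which every layer tries to improve on the actions recommended by the layer below.

### 3.1 The Tournament

Both algorithms use a strategy for the following betting game. There are $n\le T$ rounds and $J\le T^{\mathcal O(1)}$ *types*. In round $t$, each type $i$ has a visible *key* $k_{t,i}$ of $\mathcal O(L)$ bits and a hidden distribution on $\{-1,0,1\}$, all fixed in advance. The player either passes, or bets on one type and receives an independent draw from its distribution as *payoff*.

An *item* is a pair $(i,k)$. Its *advantage* is the total mean payoff of type $i$ over the rounds with $k_{t,i}=k$.

Let $Q:=6L^3+1$ and $\Gamma:=80LQ$. If $J\ge n$, the tournament always passes. Otherwise it draws $j^*$ uniformly from $\{0,\dots,L-1\}$ and maintains *candidates*, each consisting of an item and an integer *wealth*. The *level* of a candidate is the largest $j$ for which its wealth has ever reached $2^j$.

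**Algorithm: Round $t$ of the tournament.**

1. With probability $\sqrt{J/n}$, draw a type $i$ uniformly and create a candidate $(i,k_{t,i})$ with wealth 1.
2. Select at most one candidate, each with probability $1/Q$. If its item $(i,k)$ has $k=k_{t,i}$, bet on $i$ and add the payoff to its wealth. Delete it if its wealth is 0.
3. Whenever, in either step, a candidate enters a level $j$:
   - If $j=j^*$, delete the candidate.
   - Otherwise *clear* level $j$, deleting all of its candidates, with probability $1/(2L)$. Clear it in any case if it now holds more than $6L^2$ candidates.

### 3.2 Classification Losses

PATCH has a parameter $m\in[T]$. It first rounds each context to a point of $\mathcal X$ within distance $1/T$ that has an $\mathcal O(L)$-bit description. Let $k$ be the least integer with $2^{-k}\le(Tm^{1/d})^{-1/(d+1)}$. Let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathcal F$, and define

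$$Z_j(\xi):=\{x\in\mathcal X:|\xi(x)|\le3\cdot2^{-j}\}.$$

A *patch* is a region of $\mathcal X$ together with a policy. Suppose we are given a *baseline* action on each trial. To *follow* a patch $P$ is to play its policy inside its region and the baseline elsewhere. Its *gain* $g_t(P)\in\{-1,0,1\}$ is the loss that this saves on trial $t$.

There are $k+1$ *classes* of patches. Each has a width $w$, a longest window $\bar\tau$ (rounded up to a power of two), and a partition into $J$ *groups*.

- **Class $j\in[k]$.** The region is $Z_{j-1}(\xi')\setminus Z_j(\xi)$ and the policy is $\operatorname{sgn}\xi$, where $\xi'\in\mathcal N_{j-1}$ and $\xi\in\mathcal N_j$ are within distance $3\cdot2^{-j}$. We set $w:=2^{-j}$ and $\bar\tau:=T$. The groups are arbitrary sets of at most $m$ patches, with $J=\mathcal O(1+w^{-d}/m)$.
- **Class $k+1$.** The region is $Z_k(\xi')$ and the policy is $\operatorname{sgn}\xi$, where $\xi'\in\mathcal N_k$ and $\xi\in\mathcal N_L$. We set $w:=2^{-k}$, $w':=m^{1/d}w\le1$ and $\bar\tau:=m/w'$. Patches are grouped by the point nearest to $\xi'$ in a $w'$-net of $\mathcal F$, so $J=\mathcal O(w^{-d}/m)$.

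The following routine runs a group $\mathcal P$ on a window of at most $\tau$ trials. Let $v:=40L^2w\tau$.

**Algorithm: One window.**

1. Give each patch in $\mathcal P$ the weight $1/(T|\mathcal P|)$.
2. On each trial, follow each patch with probability equal to its weight, and play the baseline with the remaining probability. Then multiply the weight of each patch $P$ by $1+g_t(P)/(2\sqrt v)$.
3. If the total weight reaches 1, declare a *win* and play the baseline for the rest of the window.

A layer of PATCH draws, uniformly, a pair consisting of a class and a power of two $\tau\in[1/w,\bar\tau]$. It cuts time into windows of length $\tau$. It then runs the tournament with windows as rounds, groups as types, and constant keys. A bet runs the routine above, and pays 1 for a win and 0 otherwise. A pass plays the baseline.

PATCH stacks $\Gamma L^5$ independent layers, starting from a constant baseline, and plays the action of the top layer.

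### 3.3 Arbitrary Losses

SLAB has a parameter $w=2^{-k}\in[1/T,1]$. A type is a triple $(u,j,a)$, where $u$ lies in a $w$-net of the unit sphere, $0\le j\le k$, and $a$ is an action. Its key on trial $t$ is $\lfloor2^j\langle u,x_t\rangle\rfloor$. Hence $J=\mathcal O(KLw^{1-d})$.

Let $\Gamma':=2L\Gamma$ and $D:=\Gamma'L$. Define $q_0,\dots,q_D$ by $q_{i-1}=(1-1/\Gamma')q_i$ and $\sum_{i\in[D]}q_i=1$. SLAB runs $D$ independent tournaments with trials as rounds.

**Algorithm: Trial $t$ of SLAB.**

1. Set $a_t^0:=1$. For each $i\in[D]$, let $a_t^i$ be the action of the type on which tournament $i$ bets, or $a_t^{i-1}$ if it passes.
2. Draw $i_t\in[D]$ from $q$. Play $a_t^{i_t-1}$ or $a_t^{i_t}$, each with probability $1/2$.
3. Draw a bit whose mean is the observed loss. If tournament $i_t$ made a bet, pay it this bit in the first case of step 2, and minus this bit in the second. All other payoffs are 0.

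### 3.4 Computational Complexity

**Theorem 3.1.** *SLAB uses $\tilde{\mathcal O}(1)$ bits and $\tilde{\mathcal O}(1)$ operations per trial. On diffuse contexts, PATCH uses $\tilde{\mathcal O}(m)$ bits.*

*Proof.* A tournament has fewer than $Q$ candidates. A group of class $j\le k$ needs two counters per patch. The regions of a group of class $k+1$ lie in one slab of width $8w'$. The routine stores the trials of the current window that fall in this slab, and recomputes the weights from them. There are $\tilde{\mathcal O}(w'\bar\tau+1)=\tilde{\mathcal O}(m)$ such trials. □

On other sequences we let PATCH play arbitrarily once its memory is full.

## 4 Performance in Euclidean Space

### 4.1 Regret

**Theorem 4.1.** *For classification losses and diffuse contexts, and for every flat policy $\pi$, PATCH has*

$$R(\pi)\in\tilde{\mathcal O}\left(\sqrt T+T^{d/(d+1)}m^{-\omega}\right).$$

*Proof.* See Appendix D. □

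**Theorem 4.2.** *Take arbitrary contexts and losses, and a flat policy $\pi$. Let $\mathcal M$ be the set of trials whose context is within distance $w$ of its hyperplane. Then SLAB has*

$$R(\pi)\le|\mathcal M|+\tilde{\mathcal O}\left(\sqrt{KTw^{1-d}}\right).$$

*For diffuse contexts and $w=\Theta((K/T)^{1/(d+1)})$, this is $\tilde{\mathcal O}(K^{1/(d+1)}T^{d/(d+1)})$.*

*Proof.* See Appendix E. □

### 4.2 Lower Bound

**Theorem 4.3.** *For every learner using $M\in[T]$ bits, there exist a flat policy $\pi$ and an i.i.d. problem, with uniform contexts and classification losses, on which*

$$R(\pi)\in\tilde\Omega\left(\sqrt T+T^{d/(d+1)}M^{-\omega}\right).$$

*Proof.* A consequence of Theorem 5.2. See Appendix C. □

The learner need not play flat policies. Uniform contexts are diffuse with probability at least $1-1/T$, so Theorems 3.1, 4.1 and 4.3 give our main result.

**Theorem 4.4.** *There is a constant $C$ such that the following holds for all $M\ge L^C$. Against flat policies, with classification losses and diffuse contexts, the minimax regret of learners using $M$ bits is*

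$$\tilde\Theta\left(\sqrt T+T^{d/(d+1)}M^{-\omega}\right).$$

### 4.3 Comparison to Hierarchical Nearest Neighbour

A flat boundary is covered by $\mathcal O(w^{1-d})$ balls of radius $w$. Theorem 4.1 of PDHM therefore gives HNN a bound of the same form as our Theorem 4.2. SLAB attains this bound while storing no contexts. It applies only to flat policies, whereas HNN handles every decision boundary.

Theorem 4.3 shows that an improvement of the exponent $d/(d+1)$ by any constant requires polynomial memory. So for constant $K$, arbitrary losses and diffuse contexts, this is the exact minimax exponent at all memory sizes from $L^C$ to $T^{o(1)}$.

### 4.4 Stochastic Learning

Consider a learner that reads $T$ i.i.d. labelled examples once, with contexts uniform on $\mathcal X$ and an arbitrary conditional law for the label. Its final state determines a classifier, which may be randomised. Its *excess error* is the expected error of this classifier minus that of the best halfspace.

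**Theorem 4.5.** *For $M\ge L^C$, the minimax excess error with $M$ bits is*

$$\tilde\Theta\left(T^{-1/2}+T^{-1/(d+1)}M^{-\omega}\right).$$

*Proof.* See Appendix C. □

In the plane, excess error $\epsilon$ therefore takes $\tilde\Theta(\epsilon^{-2}+\epsilon^{-3}M^{-5/4})$ examples. The usual sample size $\tilde{\mathcal O}(\epsilon^{-2})$ needs $\tilde\Theta(\epsilon^{-4/5})$ bits.

## 5 Performance in General Metric Spaces

### 5.1 Prototype Policies

Let the contexts lie in a known metric space with at most $T^2$ points. An *$N$-prototype policy* assigns actions to $N$ points and plays the action of the nearest one, breaking ties in a fixed order.

**Theorem 5.1.** *For every $m\in[T]$, some learner using $\tilde{\mathcal O}(m)$ bits has regret $\tilde{\mathcal O}(T\sqrt{NK/m})$ against every $N$-prototype policy. Conversely, there is a space in which every learner using $M\in[T]$ bits has worst-case regret $\tilde\Omega(T/\sqrt M)$, even with $N=2$ and i.i.d. classification losses.*

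*Proof.* See Appendix C. □

The upper bound here is a routine application of subsampling. The lower bound shows that subsampling cannot be beaten.

### 5.2 Testing with Bounded Memory

All of our lower bounds come from one statement. Let $(\mathcal X,\mu)$ and $(\mathcal H,\nu)$ be probability spaces. Let $f_h(x)$ and $s_h(x)$ be jointly measurable, with $|f_h(x)|\le s_h(x)\in\{0,1\}$. Fix a *bias* $b\in(0,1]$.

Under $\mathbb P_h$, the examples $(x_t,y_t)$ are i.i.d. with $x_t\sim\mu$, $y_t\in\{\pm1\}$ and $\mathbb E[y_t\mid x_t]=bf_h(x_t)$. Under $\mathbb P_0$ the labels are independent fair coins. A *tester* reads $T$ examples once, and accepts or rejects according to its final state.

Let $\mathcal Q_\delta$ be the set of measurable $p:\mathcal H\to[0,1/\delta]$ with $\int p\,d\nu\le1$. Write $\langle p,f(x)\rangle:=\int p(h)f_h(x)\,d\nu(h)$. We use two conditions, each required for all $\delta\in(0,1]$ and $p\in\mathcal Q_\delta$:

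$$\text{(A)}\quad\mathbb E_\mu\langle p,f(x)\rangle^2\le\lambda/\delta,\qquad\qquad\text{(B)}\quad\mathbb E_\mu\langle p,s(x)\rangle^{d+1}\le\lambda/\delta.$$

Condition (A) says that the hypotheses are nearly orthogonal. Condition (B) says that few contexts lie in the supports of many hypotheses.

**Theorem 5.2.** *Let $0<\kappa\le T$ and assume (A). If $\kappa>1$, assume also (B) and $\kappa^d\le M+L$. If $b\le L^{-5}\sqrt{\kappa/(M+L)}$, then every tester using $M$ bits satisfies*

$$\int\mathbb P_h(\text{accept})\,d\nu(h)\le2\,\mathbb P_0(\text{accept})+4\kappa\lambda T+5/T.$$

*Proof.* See Appendix B. □

For example, parities on $n$ bits satisfy (A) with $\lambda=2^{-n}$. Suppose $b\ge2^{-n}$ and $M\le1/(b^2\operatorname{poly}(n))$. Then detecting a noisy parity takes $2^n/(Mb^2\operatorname{poly}(n))$ examples. Garg et al. (2021) proved that $2^{\Omega(n)}$ examples are needed with memory below order $n^2/b$, and conjectured the threshold $n^2/b^2$. We obtain the conjectured dependence on $b$, though not on $n$.

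## 6 Conclusion

We determined how regret trades against memory for flat decision boundaries with classification losses, in every fixed dimension. For arbitrary losses we settled the case of subpolynomial memory, where the exponent of the nearest neighbour algorithms is optimal.

We have not shown that Theorem 4.3 is tight for arbitrary losses when memory is polynomial. Our upper bounds assume that Nature is oblivious, and we have not optimised the logarithmic factors or the running time of PATCH. The Euclidean trade-offs for non-diffuse contexts and for more than two prototypes remain open.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $T,K,M,d$ | Trials, actions, bits of memory, dimension |
| $L$ | $\lceil\log_2T\rceil+2$ |
| $\omega$ | $(d^2+1)/(2d(d+1))$ |
| $J,Q,\Gamma$ | Number of types, $6L^3+1$, $80LQ$ |
| $w,\tau$ | Width of a slab, length of a window |
| $f_h,s_h$ | A hypothesis and the indicator of a set containing its support |
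| $b,\lambda,\kappa$ | Parameters of Theorem 5.2 |
| $\mathcal Q_\delta$ | Sub-probability densities bounded by $1/\delta$ |

## B Proof of Theorem 5.2

By fixing its random bits we may assume that the tester is deterministic. Pad the stream with ignored examples so that its length is a power of two, at most $2T$. Increase $\lambda$ if necessary so that $\kappa\lambda\ge T^{-2}$. This costs at most $4/T$ in the bound. All expectations below are under $\mathbb P_0$. Let

$$\eta:=1/(2L),\qquad B:=\sqrt{(M+L)/\kappa}.$$

Then $B\ge1$, $b\le L^{-5}/B$ and $(1+\eta)^L\le2$.

For a dyadic interval $I$ with halves $I_0$ and $I_1$, let $\mathbb E_I$ denote expectation given the tester's states at the two ends of $I$. Given the three states at the ends of the halves, the examples in the two halves are independent. Moreover, the law of each half depends only on its own two end states. So if $X$ depends only on the initial state and examples of $I_0$, and $Y$ only on those of $I_1$, then

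$$\mathbb E_I[XY]=\mathbb E_I\big[\mathbb E_{I_0}[X]\,\mathbb E_{I_1}[Y]\big].\tag{1}$$

**Definition B.1.** Let $\Lambda_I(h):=\mathbb E_I\prod_{t\in I}(1+by_tf_h(x_t))$. For $I=\{t\}$, let $W_I:=\bar W_I:=\Lambda_I$ and $D_I(h):=by_tf_h(x_t)$. For longer intervals let

$$\bar W_I:=\mathbb E_I[W_{I_0}W_{I_1}],\qquad W_I:=\min\{\bar W_I,1+\eta\},\qquad D_I:=D_{I_0}+W_{I_0}D_{I_1}.$$

Define the *lost mass* $c_I:=\mathbb E\int(\bar W_I-W_I)\,d\nu$.

We always have $0\le W_I\le1+\eta$. Unrolling the recursion gives

$$D_I(h)=2b\sum_{t\in I}y_tr_t(h),\qquad r_t(h):=\Pi_t(h)f_h(x_t).\tag{2}$$

Here $\Pi_t(h)\in[0,1]$ is half of a product of at most $L$ factors $W$, and it is determined by the examples before $t$.

**Lemma B.2.** *We have $W_I\le\Lambda_I$ and $\bar W_I\le1+\mathbb E_ID_I$.*

*Proof.* Both are equalities for singletons. The first follows by induction from (1). For the second, induction and (1) give

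$$\bar W_I\le\mathbb E_I[W_{I_0}(1+\mathbb E_{I_1}D_{I_1})]=\mathbb E_I[W_{I_0}]+\mathbb E_I[W_{I_0}D_{I_1}]\le1+\mathbb E_ID_I.\qquad\square$$

**Lemma B.3.** *We have $\int\mathbb P_h(\text{accept})\,d\nu\le2\,\mathbb P_0(\text{accept})+2\sum_Ic_I$.*

*Proof.* Given the initial state of $I$, the mean of $\Lambda_I$ is 1. So the conditional mean of $W_I$ is $1-\epsilon_I$ for some $\epsilon_I\ge0$. Hence

$$\mathbb E\bar W_I=\mathbb E[W_{I_0}(1-\epsilon_{I_1})]\ge1-\mathbb E\epsilon_{I_0}-(1+\eta)\mathbb E\epsilon_{I_1}.$$

Writing $e_I:=\int\mathbb E\epsilon_I\,d\nu$, we get $e_I\le(1+\eta)(e_{I_0}+e_{I_1})+c_I$, and $e_I=0$ for singletons. So the whole stream $I^*$ has $e_{I^*}\le2\sum_Ic_I$. Finally,

$$\mathbb P_h(\text{accept})=\mathbb E\big[\Lambda_{I^*}(h)[\![\text{accept}]\!]\big]\le(1+\eta)\mathbb P_0(\text{accept})+\mathbb E[\Lambda_{I^*}(h)-W_{I^*}(h)].$$

Integrating over $h$ gives the result. □

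It remains to bound $c_I$. The next lemma holds for all densities at once, at a cost that does not involve $M$. We write $s_t$ for the function $h\mapsto s_h(x_t)$.

**Lemma B.4.** *Let $\delta\in[T^{-2},1]$ and $0<\alpha\le\beta$. For $t\in I$, let $r_t$ be any function on $\mathcal H$, determined by the examples up to $t$, with $|r_t|\le s_t$. Suppose that, for every $q\in\mathcal Q_\delta$ determined by the examples before $t$, the conditional probability of $|\langle q,r_t\rangle|\ge\alpha/2$ is at most $\zeta$. Then with probability at least $1-T^{-5}$, every $p\in\mathcal Q_\delta$ of integral 1 satisfies*

$$\big|\{t\in I:|\langle p,r_t\rangle|\ge\alpha,\ \langle p,s_t\rangle\le\beta\}\big|\le2\zeta|I|+\mathcal O(L^2\beta/\alpha^2).$$

*Proof.* We may assume $\alpha\le1$, as otherwise the set is empty. Let $\theta:=\alpha/(16\beta)$ and $U:=\lfloor64\beta\ln(1/\delta)/\alpha^2\rfloor$.

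A *schedule* marks at most $U$ trials, and chooses for each one of the multipliers $e^{-s_t}$, $e^{\theta r_t}$ and $e^{-\theta r_t}$. It defines a sequence $q_t\in\mathcal Q_\delta$ as follows. Start from the constant 1. After a marked trial, apply the multiplier, rescale to integral 1, and truncate at $1/\delta$. Call $t$ a *hit* if $|\langle q_t,r_t\rangle|\ge\alpha/2$.

For a fixed schedule, $q_t$ is determined before $t$, so the number $Y$ of hits has $\mathbb Ee^Y\le e^{2\zeta|I|}$. There are at most $(3|I|+1)^U$ schedules. With probability at least $1-T^{-5}$, all of them therefore have at most $2\zeta|I|+\mathcal O(L^2\beta/\alpha^2)$ hits.

Now fix $p$ and the examples. We construct a schedule under which every trial in the set to be counted is marked or is a hit. Use the potential

$$\Phi(q):=\int\big(p\ln(p/q)-p+q\big)\,d\nu\ge0,$$

which starts at no more than $\ln(1/\delta)$. Rescaling does not increase $\Phi$, since $\ln z\le z-1$. Nor does truncation, since $p\le1/\delta$. At a trial in the set there are three cases.

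- If $\langle q_t,s_t\rangle>4\beta$, use $e^{-s_t}$. Then $\Phi$ changes by at most $\beta-4\beta(1-1/e)\le-\beta$.
- Otherwise, if $t$ is not a hit, use $e^{\pm\theta r_t}$ with the sign of $\langle p,r_t\rangle$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the change is at most $-\theta\alpha+\theta\alpha/2+4\theta^2\beta=-\alpha^2/(64\beta)$.
- Otherwise $t$ is a hit, and we leave it unmarked.

Each mark lowers $\Phi$ by at least $\alpha^2/(64\beta)$, so there are at most $U$ marks. □

**Lemma B.5.** *Let $\delta:=\kappa\lambda|I|$. Let $\mathcal V$ be a fixed family of at most $4^M$ subsets of $\mathcal H$, each of measure at least $\delta$. With probability at least $1-T^{-4}$, every $V\in\mathcal V$ has $\int_VD_I\,d\nu\le\eta\,\nu(V)$.*

*Proof.* We may assume $\delta\le1$. For $V\in\mathcal V$, let $p\in\mathcal Q_\delta$ be the uniform density on $V$. With $r_t$ as in (2), set $z_t:=\langle p,r_t\rangle$ and $u_t:=\langle p,s_t\rangle\ge|z_t|$. Let $\beta$ range over the values $2^i/\kappa$ with $0\le i\le\max\{0,\lceil\log_2\kappa\rceil\}$.

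If $q\in\mathcal Q_\delta$ then $q\Pi_t\in\mathcal Q_\delta$. So by (A) and Markov's inequality, Lemma B.4 applies with $\zeta=4\lambda/(\delta\alpha^2)$. Here $2\zeta|I|=8/(\kappa\alpha^2)\le8\beta/\alpha^2$. Apply it with $\alpha=2^{-j}\min\{\beta,1\}$ for each $j\in[L]$, and sum over these scales. Smaller values of $|z_t|$ contribute at most $\beta$ to the sum of squares. This gives

$$\sum_{t:\,u_t\le\beta}z_t^2=\mathcal O(L^3\beta).\tag{3}$$

First consider the trials with $u_t>1/\kappa$. These exist only if $\kappa>1$. Apply Lemma B.4 with $s_t$ in place of $r_t$ and with $\alpha=\beta/2$. By (B) we may take $\zeta=(4/\beta)^{d+1}\lambda/\delta$. Since $\beta\ge1/\kappa$, the number of trials with $u_t\in[\beta/2,\beta]$ is

$$\mathcal O(\beta^{-d-1}/\kappa+L^2/\beta)=\mathcal O(L^2\kappa^{d-1}/\beta).$$

By (3) and Cauchy–Schwarz, the sum of $|z_t|$ over these trials is $\mathcal O(L^{5/2}\kappa^{(d-1)/2})$. Summing over $\beta$ and using $\kappa^d\le M+L$ gives

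$$\sum_{t:\,u_t>1/\kappa}|z_t|=\mathcal O(L^{7/2}B).$$

Now let $\sum'$ denote the sum over trials with $u_t\le1/\kappa$, and let $\theta:=\sqrt{\kappa(M+L)}$. Each $y_t$ is a fair coin independent of $x_t$ and the past. Hence $\exp(\theta\sum'y_tz_t-\theta^2\sum'z_t^2/2)$ has mean at most 1. By a union bound, with probability at least $1-T^{-5}$, every $V\in\mathcal V$ satisfies

$${\sum}'y_tz_t\le\frac\theta2{\sum}'z_t^2+\frac{2M+5L}\theta.$$

By (3) with $\beta=1/\kappa$, the right side is $\mathcal O(L^3B)$.

We have used $\mathcal O(L^2)$ events, each failing with probability at most $T^{-5}$. When all of them hold, (2) gives

$$\int_VD_I\,d\nu\le\nu(V)\cdot\mathcal O(bL^{7/2}B)\le\nu(V)\cdot\mathcal O(L^{-3/2})\le\eta\,\nu(V).\qquad\square$$

**Lemma B.6.** *We have $c_I\le2\eta\kappa\lambda|I|+2|I|T^{-4}$.*

*Proof.* The set $V:=\{h:\bar W_I(h)>1+\eta\}$ is determined by two states, so it belongs to a fixed family of at most $4^M$ sets. Let $\delta:=\kappa\lambda|I|$.

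Since $\bar W_I\le(1+\eta)^2$, we have $\bar W_I-W_I\le2\eta$. The event $\nu(V)<\delta$ therefore contributes at most $2\eta\delta$ to $c_I$. By Lemma B.2, the complementary event contributes at most

$$\mathbb E\Big[[\![\nu(V)\ge\delta]\!]\int_V(D_I-\eta)\,d\nu\Big].$$

By Lemma B.5, the quantity inside the expectation is positive with probability at most $T^{-4}$. It never exceeds $2|I|$. □

The dyadic intervals have total length at most $2TL$. Hence $\sum_Ic_I\le2\kappa\lambda T+4LT^{-3}$, and Lemma B.3 completes the proof. ∎

## C Proofs of Theorems 4.3, 4.5 and 5.1

We first pass from testing to prediction. Let $G:=\sum_ta_ty_t$ be the learner's total correlation with the labels.

**Lemma C.1.** *Suppose that each $h$ has a policy $\pi_h$ with $\mathbb E_\mu[\pi_hf_h]\ge\gamma$ and $\mathbb E_\mu|f_h|\le C_0\gamma$, where $C_0$ is a constant. Suppose that Theorem 5.2 applies to testers using $M+L$ bits, and that $\kappa\lambda T\le1/(40C_0)$. Then every learner using $M$ bits has*

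$$\int\mathbb E_h[G]\,d\nu\le b\gamma T/4+\mathcal O(\sqrt T).$$

*Consequently $R(\pi_h)\ge3b\gamma T/8-\mathcal O(\sqrt T)$ under $\mathbb P_h$, for some $h$.*

*Proof.* Build a tester that runs the learner, counts $G$, and accepts if $G>\sqrt{40C_0T}$. By Chebyshev's inequality, $\mathbb P_0(\text{accept})\le1/(40C_0)$. So Theorem 5.2 gives $\int\mathbb P_h(\text{accept})\,d\nu\le1/(4C_0)$.

Under $\mathbb P_h$, each term $a_ty_t$ has conditional mean at most $bC_0\gamma$. Hence $G\le bC_0\gamma T+Z$, where $Z$ is a martingale with $\mathbb E|Z|\le\sqrt T$. It follows that

$$G\le\sqrt{40C_0T}+[\![\text{accept}]\!]\,bC_0\gamma T+|Z|.$$

This proves the first claim. The second holds because $2R(\pi_h)\ge b\gamma T-\mathbb E_hG$. □

Labels with bias $\pm1/(4\sqrt T)$ give the standard lower bound $\Omega(\sqrt T)$ against constant policies. Taking the larger of the two bounds gives worst-case regret $\Omega(\sqrt T+b\gamma T)$.

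**Definition C.2.** Fix an odd constant $k\ge(d-1)/2$. Let $\psi$ equal the Legendre polynomial $P_k$ on $[-1,1]$ and vanish elsewhere. Let $\mu$ be uniform on $\mathcal X$, and $\nu$ uniform on $\mathbb S^{d-1}\times[-1/4,1/4]$. For $h=(u,c)$ and $w>0$, define

$$f_h(x):=\psi\big((\langle u,x\rangle-c)/w\big),\qquad s_h(x):=[\![\,|\langle u,x\rangle-c|\le w\,]\!].$$

**Lemma C.3.** *For $w$ below a small constant, there are flat policies $\pi_h$ with $\mathbb E_\mu[\pi_hf_h]=\Omega(w)$. Also $\mathbb E_\mu|f_h|=\mathcal O(w)$.*

*Proof.* We have $|\psi|\le1$. Since $k$ is odd,

$$\int\operatorname{sgn}(z)\psi(z)\,dz=\frac{2(P_{k-1}(0)-P_{k+1}(0))}{2k+1}\ne0.$$

The density of $\langle u,x\rangle$ is bounded, and on $[-1/3,1/3]$ it is Lipschitz and bounded below. Take $\pi_h(x):=\pm\operatorname{sgn}(\langle u,x\rangle-c)$, with the sign of this integral, and substitute $z=(\langle u,x\rangle-c)/w$. □

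**Lemma C.4.** *Conditions (A) and (B) hold with $\lambda=\mathcal O(w^{d+1})$.*

*Proof.* The moments of $\psi$ of order below $k$ vanish, so

$$|\hat\psi(\rho)|\le2\min\{1,|\rho|^k\}\le2|\rho|^{(d-1)/2}.$$

Take $\phi\in L^2(\mathcal X)$, extended by zero, and let $F(u,c):=\int\phi f_{(u,c)}\,dx$. The Fourier transform of $F$ in $c$ has modulus $w|\hat\psi(w\rho)||\hat\phi(\rho u)|$. Plancherel's theorem and polar coordinates give

$$\iint F^2\,dc\,du=\mathcal O(w^{d+1})\iint|\hat\phi(\rho u)|^2|\rho|^{d-1}\,d\rho\,du=\mathcal O(w^{d+1})\|\phi\|_2^2.$$

By duality, $\mathbb E_\mu\langle p,f(x)\rangle^2=\mathcal O(w^{d+1})\int p^2\,d\nu$. Since $\int p^2\,d\nu\le1/\delta$, this proves (A).

Let $\mathcal R\phi(u,c)$ be the integral of $\phi$ over the hyperplane $\langle u,x\rangle=c$. Oberlin & Stein (1982) prove that $\mathcal R$ is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(\mathbb S^{d-1}\times\mathbb R)$. We have

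$$\int\phi\,s_{(u,c)}\,dx=\int_{-w}^w\mathcal R\phi(u,c+z)\,dz.$$

By Minkowski's inequality, this function of $(u,c)$ has $L^{d+1}$ norm $\mathcal O(w)\|\phi\|_{(d+1)/d}$. By duality,

$$\mathbb E_\mu\langle p,s(x)\rangle^{d+1}=\mathcal O(w^{d+1})\Big(\int p^{1+1/d}\,d\nu\Big)^d=\mathcal O(w^{d+1})/\delta.\qquad\square$$

**Proof of Theorem 4.3.** For a small constant $c_0>0$, set

$$\kappa:=(M+2L)^{1/d},\qquad b:=L^{-5}\kappa^{-(d-1)/2},\qquad w:=c_0(\kappa T)^{-1/(d+1)}.$$

By Lemmas C.3 and C.4, Lemma C.1 applies with $\gamma=\Theta(w)$. Since $\frac{d-1}2+\frac1{d+1}=d\omega$, we have

$$b\gamma T=\Theta\big(L^{-5}T^{d/(d+1)}(M+2L)^{-\omega}\big).\qquad\blacksquare$$

**Proof of Theorem 4.5.** We may assume $M\le T$, as the first term dominates beyond that and is a standard lower bound.

For the upper bound, freeze PATCH at a uniformly random trial and output its prediction rule. The excess error is the expected regret divided by $T$.

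For the lower bound, take a learner with excess error at most $\epsilon$, and use the instance above with horizon $2T$. Guess at random while the learner reads the first $T$ examples, then predict with its classifier. This gives $\mathbb E_hG\ge T(b\gamma-2\epsilon)$ for every $h$. By Lemma C.1, $\epsilon\ge b\gamma/4-\mathcal O(T^{-1/2})$. Combining this with the standard bound $\Omega(T^{-1/2})$ finishes the proof. ∎

**Proof of Theorem 5.1.** For the upper bound, run Exp4 (Auer et al., 2002) over the at most $(KT^2)^N$ policies. Round each observed loss to a bit without bias. Update on each trial only with probability $m/T$, multiplying the loss estimate by $T/m$.

The estimates remain unbiased, and the usual second-moment term becomes $KT/m$ per trial. The regret is therefore $\mathcal O(T\sqrt{NKL/m})$. The weights can be recomputed from the times, contexts, actions and bits of the updates. With probability at least $1-1/T$ there are at most $2m+L$ updates.

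For the lower bound, choose $n$ with $40T\le2^n<80T$, and let $f_h$ be the parities on $\{0,1\}^n$. The space consists of $\{0,1\}^n$ and points $(h,\sigma)$ for $\sigma=\pm1$. The distance from $x$ to $(h,\sigma)$ is $1/2$ if $f_h(x)=\sigma$. All other distances between distinct points are 1. This is a metric, and each $f_h$ is a two-prototype policy. With uniform $\mu$ and $\nu$, condition (A) holds with $\lambda=2^{-n}$. Apply Lemma C.1 with $\kappa=\gamma=C_0=1$ and $b=L^{-5}(M+2L)^{-1/2}$. ∎

## D Proof of Theorem 4.1

**Lemma D.1.** *If $A$ is zero or the advantage of any item, then the tournament's expected total payoff is at least $A/\Gamma-2\sqrt{Jn}$.*

*Proof.* If $J\ge n$ this holds because $A\le n$. Otherwise consider the *free* run, in which the rule involving $j^*$ is omitted. Let $N_j$ be the number of its candidates that enter level $j$, and let $U:=\sum_j2^jN_j$.

Candidates at higher levels do not affect the law of the lower levels. So, given $j^*$, the number of candidates reaching level $j^*$ has the same law in the real and free runs. The total payoff is the total final wealth of all candidates, deleted or not, minus the number created. Its expectation is therefore at least $\mathbb EU/L-\sqrt{Jn}$.

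Let $\sigma:=A/Q$. It suffices to prove $\mathbb EU\ge\sigma/80$ when $\sigma\ge100\sqrt{Jn}$. We may assume $\mathbb P(U\ge\sigma/20)<1/4$, since otherwise this is immediate.

Implement the selection step by drawing a uniform element of $[Q]$. There are fewer than $Q$ candidates, so the value $Q$ selects nobody. Let $(i,k)$ be the item with advantage $A$. In round $t$, let $X_t$ be an independent payoff of type $i$ if $k_{t,i}=k$ and the value $Q$ is drawn. Otherwise let $X_t:=0$.

A *phantom* created in round $t$ starts with wealth 1, receives $X_t,X_{t+1},\dots$, and has no effect on the run. Call round $t$ *open* if all of the following hold:

- No candidate is created in round $t$.
- No level ever holds $6L^2$ candidates.
- The phantom created in round $t$ never has wealth 0, is never in a level when that level is cleared, and ends with wealth at least $\sigma/4$.

By Chebyshev's inequality, $\sum_tX_t\ge\sigma/2$ with probability at least $0.99$. A level reaches $6L^2$ candidates only after $6L^2-1$ consecutive entries without a random clearing. This happens with probability at most $0.01$. So with probability at least $1/2$, the sum is at least $\sigma/2$, no level reaches $6L^2$ candidates, and $U<\sigma/20$.

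On this event, take each integer $0\le z<\lfloor\sigma/4\rfloor$ and create a phantom just after the partial sums of $X$ last equal $z$. These phantoms never have wealth 0, and they end with wealth at least $\sigma/4$. At any moment their wealths are distinct, so a clearing of level $j$ meets at most $2^{j+1}$ of them. Every clearing is caused by an entry, so at most $2U$ phantoms are met. At most $N_0\le U$ of them start in a round in which a candidate is created. Hence at least $\lfloor\sigma/4\rfloor-3U\ge\sigma/20$ rounds are open, and

$$\sum_t\mathbb P(t\text{ is open})\ge\sigma/40.$$

Now take a run conditioned on no creation in round $t$, and make its phantom a real candidate. It enters at most $L$ levels. So with probability at least $1/2$, independently of the run, none of its entries triggers a random clearing. If in addition $t$ is open, it changes nothing else and it survives. This couples the run with one conditioned on creating a candidate of type $i$ in round $t$, which is an event of probability $1/\sqrt{Jn}$. (The phantom of an open round can be taken to be one of those constructed above. Such a phantom has $X_t=1$, and hence $k_{t,i}=k$; we include this requirement in the definition of open.)

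The expected number of candidates that end with wealth at least $\sigma/4$ is therefore at least

$$\frac1{2\sqrt{Jn}}\cdot\frac\sigma{40}\ge1.$$

Each contributes at least $\sigma/8$ to $U$. □

From now on the contexts are the rounded ones. Rounding multiplies the bound in the definition of diffuseness by at most 3. It changes the loss of a flat policy by $\mathcal O(L^2)$. So in a window of length $\tau\ge1/w$, each region of a class contains at most $v=40L^2w\tau$ contexts. Let $\rho:=\sqrt T+T^{d/(d+1)}m^{-\omega}$.

**Definition D.2.** A window is *heavy* for a patch if the patch's total gain in it is at least $L^2\sqrt v$.

**Lemma D.3.** *Fix the baseline. Whether the window routine wins does not depend on its random choices. It wins if the window is heavy for some patch in its group. Its expected gain is at least $2\sqrt v\,([\![\text{win}]\!]-1/T)$.*

*Proof.* The weights depend only on the contexts, labels and baseline. The expected gain on a trial is $2\sqrt v$ times the increase in total weight, which proves the last claim.

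Suppose the routine does not win. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, a patch for which the window is heavy ends with log-weight at least $L^2/2-1/4-\ln(T|\mathcal P|)$. This is positive because $|\mathcal P|\le T^{\mathcal O(1)}$, which is a contradiction. □

**Lemma D.4.** *Let a patch have total gain $A$, and let $H_\tau$ be the number of its heavy windows of length $\tau$. Writing $v_\tau$ for the corresponding value of $v$,*

$$A\le2L^2\sum_\tau H_\tau\sqrt{v_\tau}+\tilde{\mathcal O}(\rho).$$

*Proof.* Begin with the windows of length $\bar\tau$, and repeatedly halve any heavy window. A window of length $1/w$ is never heavy, since its gain is at most $40L^2$. We end with a partition into windows that are not heavy. Each has length $\bar\tau$ or is half of a heavy window.

The halves contribute at most the displayed sum. The others contribute $\tilde{\mathcal O}(T\sqrt{w/\bar\tau}+\sqrt T)$. For classes $j\le k$ this is $\tilde{\mathcal O}(\sqrt T)$. For class $k+1$ we have $T\sqrt{w/\bar\tau}\le Twm^{-(d-1)/(2d)}\le\rho$. □

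**Lemma D.5.** *Given a fixed baseline and a flat policy $\pi$, let $A$ be the loss of the baseline minus that of $\pi$. Then a layer has expected gain at least $A/(\Gamma L^4)-\tilde{\mathcal O}(\rho)$.*

*Proof.* We may take $\pi=\operatorname{sgn}\xi$, since negated and constant policies also have this form on $\mathcal X$, up to the hyperplane itself. Choose $\xi_j\in\mathcal N_j$ within distance $2^{-j}$ of $\xi$.

The sets $Z_j(\xi_j)$ are nested, and $Z_0(\xi_0)=\mathcal X$. Outside $Z_j(\xi_j)$ the signs of $\xi_j$ and $\xi$ agree. So the regions $Z_{j-1}(\xi_{j-1})\setminus Z_j(\xi_j)$, together with $Z_k(\xi_k)$ under the policy $\operatorname{sgn}\xi_L$, give one patch from each class. These patches partition $\mathcal X$ and agree with $\pi$ on all but $\mathcal O(L^2)$ trials. Their gains therefore sum to at least $A-\mathcal O(L^2)$.

Suppose the layer draws a given class and length $\tau$. By Lemma D.3, the group containing our patch has advantage at least $H_\tau$ in the tournament. By Lemmas D.1 and D.3, the layer's expected gain is at least

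$$2\sqrt{v_\tau}\left(H_\tau/\Gamma-2\sqrt{J\lceil T/\tau\rceil}-1\right)=2\sqrt{v_\tau}\,H_\tau/\Gamma-\tilde{\mathcal O}(\sqrt{JwT}).$$

In every class, $JwT=\mathcal O(T+2^{k(d-1)}T/m)=\mathcal O(\rho^2)$. There are at most $L^2$ pairs of a class and a length. Averaging over them and applying Lemma D.4 gives the result. □

Let $R_i$ be the regret of the actions of layer $i$. The labels are revealed whatever is played, so the baseline of a layer is independent of that layer's random choices. Lemma D.5 then gives

$$R_i\le\left(1-\frac1{\Gamma L^4}\right)R_{i-1}+\tilde{\mathcal O}(\rho).$$

Since $R_0\le T$, the regret after $\Gamma L^5$ layers is $\tilde{\mathcal O}(\rho)$. ∎

## E Proof of Theorem 4.2

Round the direction of $\pi$ to the net, and its offset to a multiple of $w$. The resulting policy $\pi'$ agrees with $\pi$ outside $\mathcal M$. Each side of the rounded offset is a union of at most $L$ dyadic intervals. So there are at most $2L$ items whose rounds partition the trials and whose actions are those of $\pi'$. Define

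$$R_i:=\sum_t\mathbb E[\ell_{t,a_t^i}-\ell_{t,\pi'(x_t)}].$$

Fix $i\in[D]$. Condition on the random choices of the tournaments below $i$, on the set of trials with $i_t<i$, and on the draws made in steps 2 and 3 on those trials. This fixes the whole sequence $a_t^{i-1}$. Tournament $i$ then faces a betting game that is fixed in advance. In it, a type with action $a$ has mean payoff

$$\upsilon_t\,(\ell_{t,a_t^{i-1}}-\ell_{t,a}),\qquad\upsilon_t:=\frac{[\![i_t\ge i]\!]\,q_i}{2\sum_{j\ge i}q_j}.$$

Unconditionally, $\upsilon_t$ has mean $q_i/2$ and is independent of $a_t^{i-1}$ and $a_t^i$. So the expected total payoff of tournament $i$ is $q_i(R_{i-1}-R_i)/2$. The expected sum of the advantages of our items is $q_iR_{i-1}/2$.

Apply Lemma D.1 conditionally to the best of these items, or with $A=0$ if all of their advantages are negative. Taking expectations gives

$$\frac{q_i}2(R_{i-1}-R_i)\ge\frac{q_iR_{i-1}}{2\Gamma'}-2\sqrt{JT}.$$

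Equivalently, $q_iR_i\le q_{i-1}R_{i-1}+4\sqrt{JT}$. Since $q_0\le e^{-L}\le1/T$, we have $q_iR_i\le1+4D\sqrt{JT}$ for every $i$. Finally, using $q_i\le2q_{i-1}$,

$$R(\pi')=\sum_{i\in[D]}\frac{q_i}2(R_{i-1}+R_i)\le\frac{3D}2\left(1+4D\sqrt{JT}\right)\in\tilde{\mathcal O}\left(\sqrt{KTw^{1-d}}\right).$$

Since $R(\pi)\le R(\pi')+|\mathcal M|$, this completes the proof. ∎
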